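\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newenvironment{pf}{\par\noindent{\it Proof: }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{Spreading Codes and Widely-Linear Receivers in Peer-to-Peer CDMA Networks: The $2+\sqrt2$ Law for Flat Fading and One Code per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint design of spreading codes, transmit powers and widely-linear receivers is studied for a synchronous CDMA network in which every transmitter has its own receiver. The channels are flat, constant and known to the designer. Each user sends one real symbol on one code of length $N$, and interference is treated as noise. For almost every single-antenna channel, it is shown that the largest number of interference-free users is $(2+\sqrt2-o(1))N$ as $N$ grows, compared with $2N$ for a common receiver. The codes are obtained by solving linear equations only. The converse is not limited to zero-forcing: no choice of codes, receivers and powers gives a spectral efficiency whose high-SNR pre-log exceeds $1+1/\sqrt2$. If the users only have to meet an arbitrary SINR target, with unlimited power, the admissible number rises to at least $(4+\sqrt2-o(1))N$ and is at most $(4+2\sqrt2)N$. Corresponding results are proved for any number of antennas. Finally, for single antennas and almost every channel, the non-cooperative maximum-SINR game is shown to have no pure Nash equilibrium when the number of users exceeds $N$ and is at most $2N$.
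\end{abstract}

\section{Introduction, motivation and summary of results}

A basic figure of merit for a code-division multiple-access (CDMA) system is the number of users that it can carry, for a given processing gain $N$, without becoming interference-limited. For a single receiver the answer is well understood. With optimized real codes, powers and linear receivers, $K$ users can reach a common signal-to-interference-plus-noise ratio (SINR) $\gamma$ if and only if $K<N(1+1/\gamma)$ \cite{vat}. Buzzi, Poor and Zappone \cite{bpz} consider real symbols, complex codes and widely-linear (WL) receivers, which process both the data and their conjugates. They show that up to $2N$ users can then be made interference-free, and that selfish updates of codes and receivers lead to such an allocation.

Much less is known when each transmitter has its own receiver. A code is then seen with a different phase at each receiver, and the design problem becomes one of interference alignment. In \cite{cjw}, Cadambe, Jafar and Wang show that improper signals spread over several channel uses give $6/5$ degrees of freedom on almost every constant three-user channel. The paper \cite{ls} obtains $4/3$ with four users. To our knowledge, this is the largest value reported for linear signaling on almost every constant single-antenna interference channel. (Nonlinear signal-level alignment can do much better \cite{motahari}, and is outside our scope.)

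On the converse side, Sun and Luo \cite{sunluo} study zero-forcing with one stream per user, which is the CDMA case. Evaluated for the present model, their bound on the number of users is $N^2+4N$. They ask whether the degrees of freedom can be bounded by a constant when, as here, the channel uses are dependent. Non-cooperative code adaptation with several receivers is addressed in \cite{sungleung}, where it is shown that equilibria may fail to exist, and in \cite{bz}, where potential games are designed to restore them.

This paper determines the gain offered by WL processing in such a network. We assume constant flat fading, full channel knowledge, and one real symbol and one code per user. For single antennas and almost every channel, the results are the following.
\begin{itemize}
\item[-] The largest number of interference-free users is $(2+\sqrt2-O(1/\log N))N$. A design with this many users is found by solving a sequence of linear systems.
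\item[-] No design, zero-forcing or not, has a high-SNR pre-log larger than $1+1/\sqrt2\approx1.707$ per chip when interference is treated as noise. This value is therefore the exact limit as $N$ grows.
\item[-] With unlimited power, every SINR target can be met by $(4+\sqrt2-O(1/\log N))N$ users. Hence, unlike in a single cell, zero-forcing feasibility does not determine the user capacity. At most $(4+2\sqrt2)N$ users can exceed a certain power-independent SINR ceiling. We do not close the gap between these two constants.
\item[-] Selfish code design does not attain these gains. For fixed power ratios, at most $N$ users exceed a power-independent ceiling at any pure Nash equilibrium (NE), and for $N<K\le2N$ there is no pure NE.
\end{itemize}
The first three results are proved for any number of antennas.

The constant has a simple origin. The matrix of inner products between receive filters and codes has complex rank at most $N$. It thus has about $2(2KN-N^2)$ real parameters, against about $K^2$ real constraints, and the two counts agree at $K=(2+\sqrt2)N$. Counts of this kind are familiar in alignment \cite{yetis}, and appear in the work of Goucha and Gouveia on matrices with prescribed moduli or phases \cite{gg1,gg2}.

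The count, however, proves neither direction. It is not a converse, because an inner product that is zero or small meets its constraint for every channel. To handle this we adapt the sparse-basis idea of Golovnev, Regev and Weinstein \cite{grw} to entries of arbitrary magnitude, using the maximal-volume principle \cite{gt} and a rescaling in the spirit of \cite{forster}. Nor does the count give achievability, because real polynomial systems may have no real solution on an open set of channels. For this we introduce a recursion that merges networks having too many receivers with networks having too many transmitters.

Section II describes the model. The upper bounds are proved in Section III, and the codes are constructed in Section IV. Section V treats the non-cooperative games. Section VI evaluates the construction at finite processing gains, and Section VII concludes.

\section{System model and WL detection structure}

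There are $K$ synchronous transmitter-receiver pairs, with $M_t$ antennas at each transmitter and $M_r$ at each receiver. User $j$ has power $p_j\ge0$ and a code $S_j\in\C^{N\times M_t}$ of unit Frobenius norm. The symbols $b_j$ are real and independent, with zero mean and unit variance. Receiver $k$ observes
\begin{equation}
Y_k=\sum_{j=1}^K\sqrt{p_j}\,b_jS_jH_{kj}+E_k ,
\end{equation}
where $H_{kj}\in\C^{M_t\times M_r}$ is constant over the $N$ chips. The real and imaginary parts of the entries of $E_k$ are independent zero-mean Gaussian variables of variance $\sigma^2>0$. ``Almost every channel'' refers to Lebesgue measure on the collection $H=(H_{kj})$, and so covers every fading law with a joint density.

Since the symbols are real, a WL receiver forms a real-linear functional of $Y_k$. Every nonzero such functional can be written as $\Re\operatorname{tr}(U_kY_k)$ with $0\neq U_k\in\C^{M_r\times N}$. Put
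\[
V_j=\sqrt{p_j}S_j,\qquad X_{kj}=U_kV_j,\qquad \ip{H_{kj}}{X_{kj}}=\Re\operatorname{tr}(X_{kj}H_{kj}).
\]
The SINR of user $k$ is
\begin{equation}\label{sinr}
\gamma_k=\frac{\ip{H_{kk}}{X_{kk}}^2}{\sigma^2\|U_k\|_F^2+\sum_{j\ne k}\ip{H_{kj}}{X_{kj}}^2}.
\end{equation}
A \emph{design} is a choice of all codes, powers and receivers, which may depend on $H$. It is \emph{interference-free} if $\ip{H_{kj}}{X_{kj}}$ is zero for $k\ne j$ and nonzero for $k=j$. The spectral efficiency, in nats per chip, is
\begin{equation}
\mathcal C(P)=\sup\ \frac1{2N}\sum_{k=1}^K\log(1+\gamma_k),
\end{equation}
where the supremum is over all designs with $p_k\le P$ for every $k$.

The results are expressed through the constants
\begin{equation}
M=M_t+M_r,\quad c=4M_tM_r-2,\quad \alpha=M+\sqrt{M^2-2},\quad \beta=2M+\sqrt c .
\end{equation}
For single antennas, $\alpha=2+\sqrt2$ and $\beta=4+\sqrt2$.

The block matrix $X=(X_{kj})$ has rank at most $N$. Given a set $I$ of scalar rows and a set $J$ of scalar columns of such a block matrix, the \emph{cross} $(I,J)$ is the set of entries lying in a row of $I$ or in a column of $J$. If $I$ has $\mu_k$ rows in block row $k$, and $J$ has $\nu_j$ columns in block column $j$, then the cross contains
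\begin{equation}\label{cross}
n_{kj}=M_rM_t-(M_r-\mu_k)(M_t-\nu_j)
\end{equation}
entries of block $(k,j)$. We write $\|\cdot\|$ for the largest modulus of an entry.

\section{Limits of joint code, power and WL receiver optimization}

We start with the upper bounds.

\begin{theorem}\label{conv}
Fix $K,N,M_t,M_r$ and $\sigma$. For almost every channel the following hold.
\begin{itemize}
\item[a)] For every $\epsilon>0$ there is a finite $\Gamma$ such that, for every $P$ and every design with powers at most $P$,
\[
\sum_{k=1}^K\log(1+\gamma_k)\le(\alpha+\epsilon)N\log(1+P)+\Gamma .
\]
\item[b)] There is a finite $\Gamma'$ such that in every design, whatever the powers, at most $2\alpha N$ users have $\gamma_k>\Gamma'$.
\end{itemize}
The constants may depend on the channel and on the fixed parameters, but not on $P$ or on the design.
\end{theorem}

The proof has two steps. We first show that a matrix with a short description cannot have large entries and still produce little interference. We then rescale the matrix $X$ of an arbitrary design so that it has such a description.

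\subsection{Compressible matrices with bounded interference are bounded}

Let $Z$ consist of $K\times K$ blocks of size $M_r\times M_t$, and put $w_{kj}(Z)=\log(1+\|Z_{kj}\|)$. For $0<\theta<1$, call $Z$ \emph{$\theta$-compressible} if there are a cross $(I,J)$ and matrices $A,B$ such that
\begin{equation}\label{c1}
\max\big\{\|A\|,\ \|B\|,\ \|Z-AZ_{I\cdot}\|,\ \|Z-Z_{\cdot J}B\|\big\}\le1
\end{equation}
and
\begin{equation}\label{c2}
2\sum_{k,j}n_{kj}w_{kj}(Z)\le\theta\sum_{k,j}w_{kj}(Z).
\end{equation}
Here $Z_{I\cdot}$ and $Z_{\cdot J}$ are the submatrices formed by the rows in $I$ and the columns in $J$. If $I$ or $J$ is empty, the corresponding matrix product is zero.

\begin{lemma}\label{bounded}
Fix $0<\theta<1$. For almost every $H$ there is a finite $\Gamma_0$ such that $\|Z\|\le\Gamma_0$ for every $\theta$-compressible $Z$ satisfying $|\ip{H_{kj}}{Z_{kj}}|\le1$ for all $k\ne j$.
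\end{lemma}

\begin{pf}
It is enough to consider channels with all $\|H_{kj}\|\le\rho$, for a fixed integer $\rho$. Implied constants below depend only on $K,M_t,M_r,\theta$ and $\rho$.

Let $\mathcal Z$ be the class defined by (\ref{c1}) with $1$ replaced by $2$, and by (\ref{c2}) with $2K^2M_tM_r$ added to the right-hand side. If $Z$ is $\theta$-compressible and its block rows are multiplied by numbers $\lambda_1,\dots,\lambda_K\in[1,2]$, the result belongs to $\mathcal Z$. Indeed, the quantities in (\ref{c1}) at most double, and each $w_{kj}$ grows by an amount between $0$ and $\log2$. Let $\mathcal G$ be the set of matrices obtained by rounding members of $\mathcal Z$ entrywise to the nearest Gaussian integer. We claim that
\begin{equation}\label{sum}
\sum_{G\in\mathcal G}\ \prod_{k,j}(1+\|G_{kj}\|)^{-1}<\infty .
\end{equation}

Suppose that $Z,Z'\in\mathcal Z$ have the same cross $(I,J)$ and the same rounded entries on it. Let $A$ be the first coefficient matrix of $Z$, and $B'$ the second coefficient matrix of $Z'$. Writing $\approx$ for equality up to $O(1)$ in each entry, we have
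\[
Z\approx AZ_{I\cdot}\approx AZ'_{I\cdot}\approx AZ'_{IJ}B'\approx AZ_{IJ}B'\approx Z_{\cdot J}B'\approx Z'_{\cdot J}B'\approx Z' .
\]
Thus the rounded cross determines the whole rounded matrix up to $O(1)$ possibilities.

Now group the members of $\mathcal Z$ according to $(I,J)$ and the integers $m_{kj}=\lceil w_{kj}(Z)\rceil$, and put $m=\sum m_{kj}$. Within a nonempty group, an entry of block $(k,j)$ has $O(e^{2m_{kj}})$ possible roundings. The group therefore gives
\[
O\big(e^{2\sum n_{kj}m_{kj}}\big)=O(e^{\theta m})
\]
matrices $G$. Each contributes $O(e^{-m})$ to (\ref{sum}). There are finitely many crosses, and $e^{-(1-\theta)m}$ is summable over the nonnegative integer arrays $(m_{kj})$. This proves (\ref{sum}).

Call $G\in\mathcal G$ \emph{compatible} with $H$ if $|\ip{H_{kj}}{G_{kj}}|\le2+M_tM_r\rho$ for all $k\ne j$. Each condition confines $H_{kj}$ to a slab, whose part with $\|H_{kj}\|\le\rho$ has measure $O((1+\|G_{kj}\|)^{-1})$. By (\ref{sum}), the function
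\[
\Psi(H)=\sum_{G\text{ compatible with }H}\ \prod_k(1+\|G_{kk}\|)^{-1}
\]
has a finite integral. Hence it is finite almost everywhere.

Fix $H$ with $\Psi(H)<\infty$, and let $Z$ be as in the statement. Multiply its block rows by $\lambda_k\in[1,2]$ and round. Every resulting $G$ lies in $\mathcal G$, is compatible with $H$, and satisfies
\[
\|G\|\ge\|Z\|-1,\qquad 1+\|G_{kk}\|\le2(1+\|Z_{kk}\|).
\]
As $\lambda_k$ varies, some real coordinate of $\lambda_kZ_{kk}$ sweeps an interval of length at least $\|Z_{kk}\|/\sqrt2$. Hence $G_{kk}$ takes at least $\max\{1,\|Z_{kk}\|/\sqrt2\}\ge(1+\|Z_{kk}\|)/3$ values. The $\lambda_k$ vary independently, so the terms with $\|G\|\ge\|Z\|-1$ contribute at least $6^{-K}$ to $\Psi(H)$. Since the tails of a convergent series tend to zero, $\|Z\|$ is bounded.
\end{pf}

\subsection{Rescaling an arbitrary design: proof of Theorem \ref{conv}}

Fix a rational $t$ with $0<t<1/\alpha$, and put $\theta=2(Mt-t^2)$. This expression increases on $[0,1]$ and equals $1$ at $t=1/\alpha<1$, because $\alpha^2-2M\alpha+2=0$. Hence $0<\theta<1$. We take $H$ outside the exceptional sets of Lemma \ref{bounded} for all such $t$.

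Given a design, scale each $U_k$ by a positive number so that the denominator of (\ref{sinr}) equals $1$. If the powers are at most $P$, then
\begin{equation}\label{norm}
|\ip{H_{kj}}{X_{kj}}|\le1\ \ (k\ne j),\qquad \gamma_k=\ip{H_{kk}}{X_{kk}}^2,\qquad \|X\|\le\sqrt P/\sigma .
\end{equation}
For $x,y\in[0,\infty)^K$, let $Z(x,y)$ have blocks $e^{-x_k-y_j}X_{kj}$, and define
\begin{equation}\label{phi}
\Phi(x,y)=\max_{|I|=|J|}\log|\det Z(x,y)_{IJ}|+t\sum_k(x_k+y_k).
\end{equation}
The maximum is over the nonzero minors, including the empty minor, whose value is $1$. The first term is thus nonnegative, and $\Phi$ attains its minimum. From now on $(x,y)$ is a minimizer and $Z=Z(x,y)$. We show that $Z$ is $\theta$-compressible.

Let $(I,J)$ attain the maximum in (\ref{phi}), and put $A=Z_{\cdot J}Z_{IJ}^{-1}$ and $B=Z_{IJ}^{-1}Z_{I\cdot}$. By Cramer's rule, each nonzero entry of $A$ or $B$ is, up to sign, a minor of $Z$ divided by $\det Z_{IJ}$. By the Schur complement formula, the same holds for
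\[
Z-AZ_{I\cdot}=Z-Z_{\cdot J}B .
\]
All these entries therefore have modulus at most $1$. This is the maximal-volume principle of \cite{gt}. The requirements of (\ref{c1}) on $I$ and on $J$ are separate, so (\ref{c1}) also holds when $I$ and $J$ are taken from two different maximizing pairs.

The function $\Phi$ is a maximum of finitely many affine functions. The one indexed by $(I,J)$ has partial derivatives $t-\mu_k$ in $x_k$ and $t-\nu_j$ in $y_j$. At a minimizer over the nonnegative orthant, some convex combination of the active gradients is componentwise nonnegative. Hence there is a probability distribution on the maximizing pairs with
\[
\mathbb E\,\mu_k\le t,\qquad \mathbb E\,\nu_j\le t\qquad\text{for all }k,j .
\]
Draw two independent pairs from it, and take $I$ from the first and $J$ from the second. By (\ref{cross}),
\[
2\,\mathbb E\,n_{kj}\le2M_rM_t-2(M_r-t)(M_t-t)=\theta .
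\]
Some outcome thus satisfies (\ref{c2}), and $Z$ is $\theta$-compressible.

Since $x,y\ge0$, the first relation in (\ref{norm}) also holds for $Z$. Lemma \ref{bounded} gives $\|Z\|\le\Gamma_0$. Consequently,
\begin{equation}\label{key}
\gamma_k\le\Gamma_1e^{2(x_k+y_k)},\qquad k=1,\dots,K,
\end{equation}
with $\Gamma_1$ independent of $P$ and of the design.

To prove a), recall that minors of $X$ of order greater than $N$ vanish. By (\ref{norm}),
\[
t\sum_k(x_k+y_k)\le\Phi(x,y)\le\Phi(0,0)\le\frac N2\log(1+P)+\Gamma_2 ,
\]
where $\Gamma_2$ depends only on $N$ and $\sigma$. By (\ref{key}), $\log(1+\gamma_k)\le2(x_k+y_k)+\log(1+\Gamma_1)$. Summing over $k$ and choosing $t$ with $1/t\le\alpha+\epsilon$ gives a).

To prove b), suppose that $K'$ users have $\gamma_k>\Gamma_1$. For each of them, (\ref{key}) shows that $x_k$ or $y_k$ is positive. Decrease one such coordinate per user by a small $\tau>0$. The second term of $\Phi$ decreases by $tK'\tau$. The first increases by at most $2N\tau$, since a nonzero minor has at most $N$ rows and $N$ columns. Minimality gives $K'\le2N/t$. Choosing $t$ with $2N/t<\lfloor2\alpha N\rfloor+1$ completes the proof.
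\hfill\rule{1.5ex}{1.5ex}

\section{Recursive spreading code and WL receiver design}

We now show that the constant $\alpha$ is attained asymptotically. Define
\begin{equation}\label{g}
g_0=0,\qquad g_i=\Big(\frac{1+g_{i-1}}2\Big)^2,
\end{equation}
and
\[
\alpha_L=M+\sqrt{(M_t-M_r)^2+cg_L},\qquad \beta_L=2M+\sqrt{cg_L}.
\]
The numbers $e_i=1-g_i$ satisfy $e_i=e_{i-1}-e_{i-1}^2/4$. Hence $1/e_i\ge1/e_{i-1}+1/4$ and $0<e_L\le4/(L+4)$. Since $(M_t-M_r)^2+c=M^2-2$, we obtain
\begin{equation}\label{rate}
0\le\alpha-\alpha_L\le\beta-\beta_L\le\frac{4\sqrt c}{L+4}.
\end{equation}

\begin{theorem}\label{ach}
Let $L,n$ be positive integers with $2^Ln\le N$. For almost every channel the following hold.
\begin{itemize}
\item[a)] If $K\le2^L(\alpha_Ln-1)$, there is an interference-free design.
\item[b)] If $K\le2^L(\beta_Ln-2)$, there are codes, receivers and a constant $\kappa>0$ such that, for every $P\ge1$, suitable powers $p_k\le P$ give $\gamma_k\ge\kappa P^{1/3}$ for all $k$.
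\end{itemize}
In both cases the design is obtained, with probability one, by drawing random solutions of a sequence of homogeneous real linear systems.
\end{theorem}

Combining the two theorems gives the main result.

\begin{corollary}\label{main}
Fix $M_t$ and $M_r$. For almost every channel with $K\ge\alpha N$ users, the largest number of users that can be served free of interference, the others being silent, lies between $(\alpha-O(1/\log N))N$ and $\alpha N$. Moreover,
\[
\frac\alpha2-O\Big(\frac1{\log N}\Big)\le\liminf_{P\to\infty}\frac{\mathcal C(P)}{\log P}\le\limsup_{P\to\infty}\frac{\mathcal C(P)}{\log P}\le\frac\alpha2 .
\]
With unlimited power, and for almost every channel, every common SINR target is feasible if $K\le(\beta-O(1/\log N))N$, and some target is infeasible if $K>2\alpha N$. The implied constants depend only on $M_t$ and $M_r$.
\end{corollary}

\begin{pf}
For the lower bounds, take $L=\lfloor\frac12\log_2N\rfloor$ and $n=\lfloor N/2^L\rfloor$ in Theorem \ref{ach}, and use (\ref{rate}). In an interference-free design each $\gamma_k$ is proportional to $p_k$. This gives the lower bound on $\mathcal C(P)$ and, by Theorem \ref{conv}a), the bound $\alpha N$. The other upper bounds are contained in Theorem \ref{conv}.
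\end{pf}

The rest of this section proves Theorem \ref{ach}. We may take the channel entries to be independent standard complex Gaussian variables, since this law has the same null sets as Lebesgue measure. A \emph{random solution} of a linear system is a standard Gaussian vector in its solution space. By Fubini's theorem, it suffices to prove success with probability one over the channels and these draws.

\subsection{Non-degenerate solutions of linear systems}

The first lemma ensures that the solutions of our systems avoid any prescribed algebraic degeneracy.

\begin{lemma}\label{generic}
Let $\cW$ be a finite-dimensional real vector space, and let $\pi_e:\cW\to\C^{M_r\times M_t}$, $e=1,\dots,m$, be real-linear maps. Suppose that, for every nonempty $\Omega\subseteq\{1,\dots,m\}$, the map $(\pi_e)_{e\in\Omega}$ has real rank greater than $|\Omega|$. Let $Q$ be a nonzero real polynomial on $\cW$. Then, for almost every $(H_e)$, a random solution $z$ of
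\[
\ip{H_e}{\pi_ez}=0,\qquad e=1,\dots,m,
\]
satisfies $Q(z)\ne0$ with probability one.
\end{lemma}

\begin{pf}
We use the fiber dimension theorem for a projection of a semialgebraic set \cite[Sec.~9.3]{bcr}: the points whose fibers have dimension $d$ form a semialgebraic set, and the dimension of its preimage is $d$ plus its own dimension.

Let $w=\dim\cW$, and let $h$ be the real dimension of the space of tuples $(H_e)$. For each $\Omega$, consider the points $z$ such that $Q(z)=0$ and such that $\pi_ez=0$ exactly for $e\in\Omega$. They form a set of dimension at most $w-|\Omega|-1$. This follows from the rank assumption if $\Omega\ne\emptyset$, and from $Q\neq0$ otherwise. For each such $z$, the equations impose $m-|\Omega|$ independent linear conditions on $(H_e)$. Hence the pairs $((H_e),z)$ that solve the equations and have $Q(z)=0$ form a set of dimension at most $h+w-m-1$.

Every solution space has dimension at least $w-m$. The tuples for which $Q$ vanishes on the whole solution space thus form a set of dimension at most $h-1$, which is null. For any other tuple, $Q$ is nonzero almost everywhere on the solution space.
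\end{pf}

\subsection{Balanced arrays}

We temporarily drop the pairing between transmitters and receivers. An \emph{$(R,T,n)$-array} consists of filters $U_k\in\C^{M_r\times n}$ for $R$ receivers and matrices $V_j\in\C^{n\times M_t}$ for $T$ transmitters, such that
\[
\ip{H_{kj}}{U_kV_j}=0\qquad\text{for all }RT\text{ pairs }(k,j).
\]
Let $U$ be the vertical stack of the $U_k$, and $V$ the horizontal concatenation of the $V_j$. For a set $\cK$ of receivers, let $U_\cK$ be the corresponding part of $U$. We call $U$ \emph{balanced} if
\[
\rk U_\cK\ge\frac nR|\cK|\qquad\text{for every }\cK .
\]
The definition for $V$ is the same, with $T$ in place of $R$. An array is balanced if both matrices are. The next lemma is a standard consequence of Edmonds' greedy argument \cite{edmonds}.

\begin{lemma}\label{basis}
If $U$ is balanced, there is a random set $I$ of $n$ linearly independent rows with $\mathbb E\,\mu_k=n/R$ for every $k$. The analogous statement holds for the columns of a balanced $V$.
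\end{lemma}

\begin{pf}
Otherwise, by separation, there are real weights $\omega_k$ with $\sum\omega_k\mu_k<(n/R)\sum\omega_k$ for every row basis. Order the receivers so that $\omega_1\ge\dots\ge\omega_R$, and select a basis greedily in this order. Then
\[
\mu_1+\dots+\mu_i=\rk U_{\{1,\dots,i\}}\ge in/R,
\]
with equality for $i=R$. Summation by parts gives $\sum\omega_k\mu_k\ge(n/R)\sum\omega_k$, a contradiction.
\end{pf}

The recursion starts from arrays in which one side is small enough for the other to avoid it.

\begin{lemma}\label{leaf}
Let $R\ge2M_tn-1$ and $T\ge2M_rn-1$, with equality in at least one case. With probability one there is an $(R,T,n)$-array in which every $U_kV_j$ is nonzero, any $n$ rows of $U$ are independent, and any $n$ columns of $V$ are independent. Such an array is balanced.
\end{lemma}

\begin{pf}
The independence property gives $\rk U_\cK=\min\{n,M_r|\cK|\}\ge n|\cK|/R$, since $R\ge n$. The same argument applies to $V$. This proves the last statement.

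By symmetry, assume $R=2M_tn-1$. Draw $U$ with independent Gaussian entries, and apply Lemma \ref{generic} to the unknown $V$, with $\pi_{kj}V=U_kV_j$. For a nonempty set $\Omega$ of pairs, let $\cK_j=\{k:(k,j)\in\Omega\}$. The real rank is
\[
2M_t\sum_j\rk U_{\cK_j}\ge\frac{2M_tn}{R}|\Omega|>|\Omega| .
\]
Take as $Q$ the product of all $\|U_kV_j\|_F^2$ and of the squared moduli of all $n\times n$ minors of $V$.
\end{pf}

\subsection{Merging two arrays}

The following step doubles the number of chips and requires only one linear system.

\begin{lemma}\label{merge}
Let $(U^{(1)},V^{(1)})$ and $(U^{(2)},V^{(2)})$ be balanced $(R_1,T_1,n)$- and $(R_2,T_2,n)$-arrays on disjoint sets of terminals. Suppose that $R_1\ge R_2$, $T_2\ge T_1$ and
\begin{equation}\label{cond}
(R_1-2M_tn)(T_2-2M_rn)<cn^2 .
\end{equation}
Then, for almost all channels from the second set of transmitters to the first set of receivers, there are $U',V'$ such that
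\begin{equation}\label{tri}
U=\begin{bmatrix}U^{(1)}&U'\\0&U^{(2)}\end{bmatrix},\qquad
V=\begin{bmatrix}V^{(1)}&V'\\0&V^{(2)}\end{bmatrix}
\end{equation}
is a balanced $(R_1+R_2,T_1+T_2,2n)$-array. In addition, $U_kV_j\ne0$ whenever $k$ is in the first set and $j$ is in the second.
\end{lemma}

\begin{pf}
We have
\[
UV=\begin{bmatrix}U^{(1)}V^{(1)}&F\\0&U^{(2)}V^{(2)}\end{bmatrix},\qquad F=U^{(1)}V'+U'V^{(2)} .
\]
The only new equations are $\ip{H_{kj}}{F_{kj}}=0$, and they are linear in $(U',V')$. We apply Lemma \ref{generic} to them.

\emph{Rank condition.} Let $I$ be a row basis of $U^{(1)}$ and $J$ a column basis of $V^{(2)}$. The entries of $F$ on the cross $(I,J)$ can be given arbitrary complex values. To do so, set the rows of $U'$ in $I$ to zero and choose $V'$ to obtain the rows of $F$ in $I$. Then choose the other rows of $U'$ to obtain the remaining entries in the columns $J$.

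The real rank for a set $\Omega$ of pairs is therefore at least $2\sum_\Omega n_{kj}$. Average over independent $I$ and $J$ given by Lemma \ref{basis}. By (\ref{cross}), the rank is at least
\[
2|\Omega|\Big(\frac{M_tn}{R_1}+\frac{M_rn}{T_2}-\frac{n^2}{R_1T_2}\Big).
\]
For nonempty $\Omega$, this exceeds $|\Omega|$ exactly when (\ref{cond}) holds.

\emph{Choice of $Q$.} It remains to show that the required properties hold outside the zero set of a nonzero polynomial in $(U',V')$. Each $\|F_{kj}\|_F^2$ is a nonzero polynomial, since $U^{(1)}_k\ne0$.

Next, let $\cK=\cK_1\cup\cK_2$ be a set of receivers, split between the two arrays, and put $r_i=\rk U^{(i)}_{\cK_i}$. Row reduction within $\cK_1$ leaves $r_1$ rows with independent first halves. It also leaves $M_r|\cK_1|-r_1$ rows whose first halves vanish and whose second halves can be chosen freely through $U'$. Hence the largest rank of $U_\cK$, attained outside the zero set of a suitable minor, is
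\begin{equation}\label{minrank}
\min\{M_r|\cK_1|+r_2,\ r_1+n\}.
\end{equation}
Put $t=2n/(R_1+R_2)$, so that $n/R_1\le t\le n/R_2\le M_r$. The first term in (\ref{minrank}) is then at least $t|\cK|$. For the second,
\[
r_1+n-t|\cK|\ge\Big(\frac n{R_1}-t\Big)|\cK_1|+n-t|\cK_2|\ge\Big(\frac n{R_1}-t\Big)R_1+n-tR_2=0 .
\]
Thus $U$ is balanced whenever finitely many nonzero polynomials do not vanish. The same argument applies to $V$, after transposing and exchanging the two arrays, because $T_2\ge T_1$. Take as $Q$ the product of the squared moduli of all these polynomials.
\end{pf}

\subsection{The recursion}

Put $\delta_i=(1-g_{i-1})/(1+g_{i-1})\in(0,1]$. From (\ref{g}),
\begin{equation}\label{delta}
g_i(1-\delta_i^2)=g_{i-1},\qquad g_i(1+\delta_i)^2=1 .
\end{equation}
Consider a complete binary tree of height $L$. Label its root with a pair of nonnegative numbers whose product is $cg_L$; the pair will be chosen later. If a node at height $i$ has label $(\xi,\eta)$, give its first and second children the labels
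\[
(\xi_1,\eta_1)=\big((1+\delta_i)\xi,(1-\delta_i)\eta\big),\qquad
(\xi_2,\eta_2)=\big((1-\delta_i)\xi,(1+\delta_i)\eta\big).
\]
By (\ref{delta}), labels at height $i$ satisfy $\xi\eta=cg_i$, and siblings satisfy $\xi_1\eta_2=c$.

To a leaf with label $(\xi,\eta)$ assign $n$ chips, together with
\begin{equation}\label{sizes}
(2M_tn-1)+\lceil\xi n\rceil\ \text{ receivers}\qquad\text{and}\qquad(2M_rn-1)+\lceil\eta n\rceil\ \text{ transmitters}.
\end{equation}
We call the terminals counted in parentheses \emph{core} terminals, and the others \emph{surplus} terminals. At a leaf $\xi\eta=0$, so Lemma \ref{leaf} applies.

Each internal node collects the chips and terminals of its leaves, and its label is the average of theirs. A node at height $i$ thus has $N_i=2^in$ chips, and its numbers of terminals satisfy
\begin{equation}\label{round}
\xi N_i-2^i\le R-2M_tN_i<\xi N_i,\qquad \eta N_i-2^i\le T-2M_rN_i<\eta N_i .
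\end{equation}

We check the assumptions of Lemma \ref{merge} for two siblings at height $i$. Compare corresponding leaves of their subtrees. The leaf under the first sibling has a label $\xi$ at least as large, and a label $\eta$ at most as large. Hence $R_1\ge R_2$ and $T_2\ge T_1$, and the same inequalities hold for the surplus terminals alone. For (\ref{cond}), with $N_i$ in place of $n$, there are three cases.
\begin{itemize}
\item[-] If both factors are positive, their product is less than $\xi_1\eta_2N_i^2=cN_i^2$ by (\ref{round}).
\item[-] If both are negative, their product is at most $4^i<cN_i^2$, since $c\ge2$.
\item[-] Otherwise their product is not positive.
\end{itemize}

Every step uses channels that no earlier step has used. With probability one, we therefore obtain an array at the root. Number the leaves $1,\dots,2^L$, with first children placed before second children. By (\ref{tri}), $U$ and $V$ are block upper triangular, with the leaf matrices on the diagonal. Moreover,
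\begin{equation}\label{support}
U_kV_j\ne0\quad\text{whenever the leaf of $k$ does not come after the leaf of $j$.}
\end{equation}
Call such pairs $(k,j)$ \emph{admissible}. The set of admissible pairs does not depend on the channels.

\begin{lemma}\label{match}
If the root has $R$ receivers and $T$ transmitters, there are $\min\{R,T\}$ disjoint admissible pairs. The same holds when only surplus terminals are counted and used.
\end{lemma}

\begin{pf}
At every node, the first child has at least half of the receivers and at most half of the transmitters. By induction on the height, the first $i$ leaves contain at least $iR/2^L$ receivers and at most $iT/2^L$ transmitters.

Take a set of terminals that meets every admissible pair. Let $i\ge0$ be the largest index such that the set contains all receivers of the first $i$ leaves. If $i<2^L$, it misses a receiver of leaf $i+1$, and so contains all transmitters of the leaves after $i$. In every case its size is at least
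\[
\frac i{2^L}R+\Big(1-\frac i{2^L}\Big)T\ge\min\{R,T\}.
\]
K\H{o}nig's theorem gives the matching. The proof for surplus terminals is identical.
\end{pf}

\subsection{Interference-free users: proof of Theorem \ref{ach}a)}

Label the root with $(\alpha_L-2M_t,\alpha_L-2M_r)$. Both numbers are nonnegative, and their product is $cg_L$. By (\ref{round}), $R$ and $T$ are at least $2^L(\alpha_Ln-1)$. Using Lemma \ref{match}, assign disjoint admissible pairs to the $K$ users.

Construct the array using the true channel $H_{kj}$ whenever $k$ and $j$ belong to different users. For all other pairs, including the direct links and the pairs involving unassigned terminals, use independent auxiliary Gaussian matrices. Unused chips are left silent.

All interference terms then vanish, and $X_{kk}\ne0$ by (\ref{support}). The true direct channels have not been used, so $\ip{H_{kk}}{X_{kk}}\ne0$ with probability one.
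\hfill\rule{1.5ex}{1.5ex}

\subsection{Additional users through power control: proof of Theorem \ref{ach}b)}

Label the root with $\xi=\eta=\sqrt{cg_L}$, and form three classes of users.
\begin{itemize}
\item[-] A user of class 1 has a core receiver, and a transmitter outside the array.
\item[-] A user of class 2 has an admissible pair of surplus terminals, given by Lemma \ref{match}.
\item[-] A user of class 3 has a core transmitter, and a receiver outside the array.
\end{itemize}
The total number of users is at least
\[
2^L(2M_tn-1)+2^Ln\sqrt{cg_L}+2^L(2M_rn-1)=2^L(\beta_Ln-2).
\]
Smaller values of $K$ follow by deleting users. Construct the array as in the previous subsection.

We next design the transmitters of class 1. Let $\cK$ be a nonempty set of core receivers, and let $\cK_\ell$ be its part in leaf $\ell$. Block triangularity and Lemma \ref{leaf} give
\[
2M_t\rk U_\cK\ge2M_t\sum_\ell\min\{n,M_r|\cK_\ell|\}\ge\frac{2M_tn}{2M_tn-1}|\cK|>|\cK| .
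\]
For each user $j$ of class 1, apply Lemma \ref{generic} to the unknown $V_j$, with $Q=\|U_jV_j\|_F^2$. This gives a code with $X_{jj}\neq0$ that causes no interference to the other users of class 1. Symmetrically, each user $k$ of class 3 obtains a filter with $X_{kk}\ne0$ that rejects the other users of class 3. As before, all direct gains are nonzero with probability one.

Class 1 now suffers no interference. Class 2 suffers interference only from class 1, and class 3 only from classes 1 and 2. Normalize the codes, and give the three classes the powers $P^{1/3}$, $P^{2/3}$ and $P$. By (\ref{sinr}), every SINR is at least a positive constant times $P^{1/3}$ for $P\ge1$.
\hfill\rule{1.5ex}{1.5ex}

\section{Non-cooperative spreading code and WL receiver optimization}

The designs above are centralized. We now examine the games of \cite{bpz} when the receivers are separate. Let $M_t=M_r=1$, and write $h_{kj}$, $s_k$ and $d_k=U_k^H$ for the channels, codes and filters.

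In the \emph{maximum-SINR game}, the powers are fixed and positive, and user $k$ chooses $(s_k,d_k)$ to maximize $\gamma_k$. In the \emph{energy-efficiency game}, user $k$ also chooses $p_k\in(0,P]$ and maximizes $f(\gamma_k)/p_k$, where $f$ is strictly increasing.

\begin{proposition}
For almost every single-antenna channel the following hold.
\begin{itemize}
\item[a)] If $N<K\le2N$, neither game has a pure NE.
\item[b)] For every $K$ there is a finite $\Gamma$, depending only on $N$, the channel and the power ratios, such that at most $N$ users have $\gamma_k>\Gamma$ at any pure NE of the maximum-SINR game.
\end{itemize}
\end{proposition}

\begin{pf}
Regard $\C^N$ as a real Euclidean space of dimension $2N$. Let $\lambda_k$ be the smallest eigenvalue of the quadratic form $d\mapsto\sum_{j\ne k}p_j[\Re(d^Hh_{kj}s_j)]^2$. By the Cauchy--Schwarz inequality,
\[
\gamma_k\le\frac{p_k|h_{kk}|^2}{\sigma^2+\lambda_k}.
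\]
Equality holds exactly when $d_k$ is an eigenvector for $\lambda_k$ and a real multiple of $h_{kk}s_k$. User $k$ can always achieve this, so at an NE we may take $d_k=h_{kk}s_k$.

For $k\ne j$, put $z=s_k^Hs_j$. The interference amplitudes between these two users are
\begin{equation}\label{pair}
\sqrt{p_j}\,\Re(h_{kk}^*h_{kj}z)\qquad\text{and}\qquad\sqrt{p_k}\,\Re(h_{jj}h_{jk}^*z).
\end{equation}
These real-linear functionals of $z$ are independent unless $h_{kk}^*h_{jj}^*h_{kj}h_{jk}$ is real. That event is null and does not depend on the powers.

If $K\le2N$, each receiver has fewer than $2N$ interferers, so $\lambda_k=0$. At an NE both quantities in (\ref{pair}) then vanish for every pair. The codes are thus orthogonal in $\C^N$, and $K\le N$. An NE of the energy-efficiency game is an NE of the maximum-SINR game at its own powers. This proves a).

In general, (\ref{sinr}) and (\ref{pair}) give $|s_k^Hs_j|^2\le\Gamma_3/\min\{\gamma_k,\gamma_j\}$, where $\Gamma_3$ depends only on the channel and the power ratios. If $N+1$ users had SINR above $N^2\Gamma_3$, the Gram matrix of their codes would be strictly diagonally dominant, and hence nonsingular. This is impossible in $\C^N$, which proves b).
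\end{pf}

\section{Numerical results}

Table \ref{tab} evaluates the construction for single antennas. Its entries are exact counts obtained from (\ref{sizes}) and Lemma \ref{match}; no simulation is involved. They are slightly larger than the rounded guarantees stated in Theorem \ref{ach}.

\begin{table}[h]
\centering
\caption{Numbers of users for almost every single-antenna channel}\label{tab}
\begin{tabular}{cc|c|cc|cc}
\hline
&&Common&\multicolumn{2}{c|}{Interference-free}&\multicolumn{2}{c}{Every SINR target}\\
$N$&$L$&receiver&achieved&upper bound&achieved&upper bound\\
\hline
4&1&8&9&13&15&27\\
16&2&32&43&54&71&109\\
64&3&128&186&218&306&437\\
256&3&512&758&874&1262&1748\\
\hline
\end{tabular}
\end{table}

In the first row, a $(6,3,2)$-array is merged with a $(3,6,2)$-array, and nine users share four chips without interference. In the second row the pre-log is $43/32$, already above $4/3$. For $L=1,\dots,5$, the loads $\alpha_L$ are $2.707$, $2.884$, $2.983$, $3.049$ and $3.096$. A single merge thus gives half of the possible increase over two users per chip, while convergence to the limit $3.414$ is slow.

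\section{Conclusions}

We have determined the high-SNR limit of WL CDMA with separate receivers, constant flat fading and one real stream per user. For almost every single-antenna channel and large processing gain, the interference-free load is $2+\sqrt2$ users per chip. Linear algebra suffices to approach it, and no use of power control or approximate alignment improves the corresponding pre-log. Power control does enlarge the number of users that can meet an arbitrary SINR target. Selfish code adaptation, which is efficient with a common receiver, does not attain these gains.

Two questions remain open here. The first is the exact asymptotic load at which every SINR target is feasible, which lies between $4+\sqrt2$ and $4+2\sqrt2$. The second is whether the $O(1/\log N)$ loss in Corollary \ref{main} can be reduced.

\end{document}
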